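# Prioritized Replay Is Optimal: Instance-Dependent Regret Bounds for Horizon-Free Reinforcement Learning with a Bounded Buffer

Claude

*Autonomous unpublished manuscript*

## Abstract

Horizon-free algorithms for reinforcement learning with general function approximation fit a model to all $KH$ transitions they observe. Their regret is governed by the total variance $\mathcal Q$ of the optimal value function. We ask which of these transitions are needed, and find that the answer depends on a lower moment: the total mean absolute deviation $\Gamma$ of the optimal value function.

Our algorithm, UCRL-PVTR, keeps each transition with probability roughly proportional to its absolute temporal-difference error. Let $d$ be the generalized Eluder dimension and $L$ the log-size of the model class. With a buffer of $N\ge\tilde\Omega(dLH)$ transitions, and no knowledge of $\mathcal Q$ or $\Gamma$, its regret is $\tilde O\big(\sqrt{dL(\mathcal Q+\Gamma^2/N)}+dL\big)$. We prove a matching minimax lower bound for all learners with the same amount of memory, however they use it. The threshold $dLH$ is also sharp up to logarithmic factors: below it, regret can be linear even when $\mathcal Q,\Gamma\le1$.

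## 1 Introduction

When the total reward of an episode is at most one, a long planning horizon $H$ need not make reinforcement learning (RL) statistically harder. This was first shown for tabular and linear mixture Markov decision processes (MDPs). Huang, Zhong, Wang and Yang (2024) extended it to general model classes with the algorithm UCRL-WVTR. Their bound is also instance-dependent: the number of episodes $K$ is replaced by the total variance of the optimal value function and of its powers.

The extension has a cost that the regret bound does not show. In a linear mixture MDP, the past is summarized by a few $d\times d$ matrices. UCRL-WVTR instead keeps all $KH$ transitions and passes them to a regression oracle. Yet the total variance of an episode is $O(1)$, so most steps of a long episode barely move the value. This suggests the following question.

<p align="center"><em>Which transitions does a horizon-free learner need to keep,<br>and what property of the instance determines how many?</em></p>

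We show that the relevant property is the first absolute moment

$$\Gamma=\mathbb E\sum_{k,h}\big|V^*_{h+1}(s^k_{h+1})-[\mathbb PV^*_{h+1}](s^k_h,a^k_h)\big|.$$

A buffer of $N$ transitions has the same effect as raising the total variance from $\mathcal Q$ to $\mathcal Q+\Gamma^2/N$. Instances with equal variance can therefore need very different buffers. The ratio $\Gamma^2/\mathcal Q$ is of order $\mathcal Q$ when the value moves by rare large jumps, and of order $KH$ when it diffuses. Our contributions are as follows.

- **An algorithm.** UCRL-PVTR combines weighted value-targeted regression with the priorities and importance weights of prioritized experience replay. It attains $\tilde O\big(\sqrt{dL(\mathcal Q+\Gamma^2/N)}+dL\big)$ regret under a hard limit on the buffer (Theorem 4.1). It uses the same computational primitives as UCRL-WVTR, and needs only two regression targets.
- **A matching lower bound.** No other use of the same memory improves the joint dependence on $d$, $L$, $\mathcal Q$, $\Gamma$ and $N$ (Theorem 4.2 and Corollary 4.3).
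- **A threshold.** The horizon enters polynomially only through the condition $N\ge\tilde\Omega(dLH)$. Below this size, small $\mathcal Q$ and $\Gamma$ are of no help.

**Road Map.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 contains the algorithm, the theorems and a proof sketch. Section 5 concludes. Complete proofs are in the Appendix.

**Notations.** We write $[n]=\{1,\dots,n\}$, $T=KH\ge3$ and $\ell=\log T$. The letters $c,C$ denote positive absolute constants. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\ell$.

## 2 Related Work

**Horizon-Free and Instance-Dependent Regret.** Jiang and Agarwal (2018) asked whether long horizons make RL harder. Horizon-free bounds are known for tabular MDPs (Wang et al., 2020a; Zhang et al., 2021; Zhou et al., 2026) and linear mixture MDPs (Zhou and Gu, 2022; Zhao et al., 2023).

The closest work to ours is Huang et al. (2024), which builds on the value-targeted regression of Ayoub et al. (2020). From it and from Zhou and Gu (2022) we take point-wise bonuses, uncertainty-aware weights, and the device of cutting off episodes that bring much new information. Zhao et al. (2023) and Wang et al. (2024) already avoid high-order moment estimators, the latter for general classes through maximum likelihood. Both algorithms for general classes store every transition.

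**Sub-Sampling and Prioritized Replay.** Wang et al. (2020b) and Kong et al. (2021) compute exploration bonuses from a small subsample, but their regressions still use all the data. Schaul et al. (2016) replay transitions according to their absolute temporal-difference (TD) error and correct the bias with importance weights. Liu et al. (2021) derive other priorities from a regret objective. We use the rule of Schaul et al. to decide admission to the buffer. Similar rules are known in estimation as threshold sampling (Duffield et al., 2005) and local case-control sampling (Fithian and Hastie, 2014). We know of no earlier proof that such a rule gives optimal regret.

**Learning with Bounded Memory.** Raz (2016) proved a memory lower bound for learning parities. For $n$-bit parities with label bias $\epsilon$, Garg et al. (2021) obtained $\Omega(n^2/\epsilon)$, and two recent preprints (arXiv:2612.49123; arXiv:2612.50783) obtain the optimal $\Omega(n^2/\epsilon^2)$. Peng and Rubinstein (2023) study memory and regret in prediction with expert advice.

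Parities have small Eluder dimension, so the parity bounds already indicate that large memory is unavoidable in the worst case. We do not claim that qualitative fact as new. Our subject is the instance-dependent trade-off. Our lower bound uses the decomposition of Forbes and Kelley (2018), together with hypercontractivity in the manner of Gavinsky et al. (2007).

## 3 Preliminaries

**MDPs with General Function Approximation.** An episodic MDP has finite state and action spaces $\mathcal S,\mathcal A$, horizon $H$, a time-homogeneous kernel $\mathbb P$ and known rewards $r_h\ge0$. The total reward of any sequence of $H$ state-action pairs is at most $1$. The initial states $s_1^1,\dots,s_1^K$ form an arbitrary fixed sequence. With $V_h^*$ the optimal value function, we study

$$\mathrm{Regret}(K)=\mathbb E\sum_{k=1}^K\Big[V_1^*(s_1^k)-\sum_{h=1}^Hr_h(s_h^k,a_h^k)\Big].$$

For $V:\mathcal S\to[0,1]$ and $s'\sim\mathbb P(\cdot|s,a)$, let $[\mathbb PV](s,a)$ and $[\mathbb VV](s,a)$ be the mean and variance of $V(s')$. Its mean absolute deviation is $[\mathbb MV](s,a)=\mathbb E|V(s')-[\mathbb PV](s,a)|$.

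**Assumption 3.1.** The kernel $\mathbb P$ lies in a known class $\mathcal P$ with $\log|\mathcal P|\le L$, where $L\ge1$.

Each $P\in\mathcal P$ defines a function $f_P(s,a,V)=[PV](s,a)$ of triples $X=(s,a,V)$ with $V:\mathcal S\to[0,1]$. Let $\mathcal F=\{f_P:P\in\mathcal P\}$ and $f_*=f_{\mathbb P}$.

**Generalized Eluder Dimension.** For a dataset $Z$ with inputs $X_i$ and weights $w_i$, put $\|g\|_Z^2=\sum_iw_ig(X_i)^2$ and

$$D^2(X;Z)=\max_{f,f'\in\mathcal F}\frac{(f(X)-f'(X))^2}{1+\|f-f'\|_Z^2}.$$

**Definition 3.2** (Agarwal et al., 2023; Huang et al., 2024)**.** The generalized Eluder dimension is

$$\dim_{\mathcal F}=\sup\sum_{i=1}^{2T}\min\{1,w_iD^2(X_i;Z_{<i})\}.$$

The supremum is over all inputs $X_i$ and weights $w_i\in[0,T^2]$, and $Z_{<i}$ consists of the first $i-1$ pairs.

We assume $\dim_{\mathcal F}\le d$ with $d\ge1$. In the notation of Huang et al. we use $\lambda=1$ and $\sigma_{\min}=1/T$. This scale is polynomially finer than theirs, which for linear mixtures affects only logarithmic factors.

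**Two Moments of the Optimal Value.** Along the learner's trajectories, define

$$\mathcal Q=\mathbb E\sum_{k,h}[\mathbb VV^*_{h+1}](s_h^k,a_h^k),\qquad\Gamma=\mathbb E\sum_{k,h}[\mathbb MV^*_{h+1}](s_h^k,a_h^k).$$

Then $\mathcal Q\le\Gamma\le\sqrt{T\mathcal Q}$. Since $V_h^*\ge\mathbb PV^*_{h+1}$, telescoping $(V_h^*)^2$ also gives $\mathcal Q\le2\sum_kV_1^*(s_1^k)$.

**Remark 3.3.** An infinite class can be replaced by a $T^{-3}$-cover contained in it. The sup-distance on $\mathcal F$ is the largest total variation distance between transition distributions. By coupling, moving the true model to the cover changes the regret, $\mathcal Q$ and $\Gamma$ by $O(1)$. Thus $L$ may be read as a log-covering number.

**Learners with Bounded Memory.**

**Definition 3.4.** A *$B$-bit learner* carries a string of $B$ bits from one episode to the next. Its actions and its next string are arbitrary functions of the current string, the episode index, the current trajectory and a random seed. Neither the seed nor the workspace used within an episode is counted.

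## 4 Main Results

We first describe UCRL-PVTR, where PVTR stands for prioritized value-targeted regression. We then discuss its cost and state the regret bounds.

> **Algorithm 1: UCRL-PVTR**
>
> **Input:** capacity $N$. Set $\beta^2=800(L+4\ell)$, $J=\lceil2\log_2T\rceil+1$, $N_0=\lfloor N/J\rfloor$ and $Z=\varnothing$.
>
> **For** $k=1,\dots,K$:
>
> 1. Set $Z_k=Z$, $\ \hat f_k=\arg\min_{f\in\mathcal F}\sum_{(X,y,w)\in Z_k}w(f(X)-y)^2$ and $b_k(\cdot)=\beta D(\cdot\,;Z_k)$.
> 2. Set $V_{k,H+1}=0$. For $h=H,\dots,1$, set
> $$Q_{k,h}(s,a)=\min\{1,\ r_h(s,a)+(\hat f_k+b_k)(s,a,V_{k,h+1})\},\qquad V_{k,h}(s)=\max_aQ_{k,h}(s,a).$$
> 3. Act greedily with respect to $Q_{k,h}$. At step $t=(k,h)$, let $(s,a,s')$ be the transition and $N_t$ the number of transitions kept so far. The step is *open* if $N_t<JN_0$ and the charges of the earlier steps of this episode sum to at most $1$. At an open step, compute
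> $$\begin{aligned}
> \tau_t&=2^{\lfloor N_t/N_0\rfloor}/T,&\kappa_t&=\max\{1,\tau_t\},\\
> X_t^0&=(s,a,V_{k,h+1}),&\delta_t(\cdot)&=V_{k,h+1}(\cdot)-\hat f_k(X_t^0),\\
> U_t&=\max\{\delta_t^2,\tau_t|\delta_t|\}/\kappa_t,&X_t^1&=(s,a,U_t),\\
> b_t&=\max\{b_k(X_t^0),b_k(X_t^1)\},&u_t&=\hat f_k(X_t^1)+b_t+1/T,\\
> p_t&=\min\{1,\ |\delta_t(s')|/\tau_t+u_t/\kappa_t\},\quad&w_t&=1/(\kappa_tu_tp_t).
> \end{aligned}$$
> With probability $p_t$, *keep* the transition: append $(X_t^0,V_{k,h+1}(s'),w_t)$ and $(X_t^1,U_t(s'),w_t)$ to $Z$.
>
> The *charge* of a kept step is $\omega_t=w_tb_t^2/\beta^2$. Every other step has charge $0$.

### 4.1 Algorithm Description

**Prioritized Admission.** The quantity $\delta_t(s')$ is the TD error. Errors larger than $\tau_t$ are always kept, and smaller ones are kept in proportion to their size. The factor $1/p_t$ in the weight removes the selection bias. The floor $u_t/\kappa_t$ controls the weight of transitions whose error happens to be near zero.

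**Variance after Sub-Sampling.** After reweighting, the second moment of the TD error is at most $\mathbb P\max\{\delta_t^2,\tau_t|\delta_t|\}=\kappa_t\mathbb PU_t$. The second regression target estimates this quantity, and $\kappa_tu_t$ is an upper confidence bound for it. The same bound controls the noise of the second target, so no further moments are needed.

**Adaptive Threshold.** The threshold doubles whenever $N_0$ more transitions have been kept. It therefore reaches the right scale without knowledge of $\Gamma$.

### 4.2 Computational Complexity

The algorithm solves one weighted least squares problem per episode. Planning evaluates $\hat f_k$ and $D$ exactly as in UCRL-WVTR, and admission needs two more evaluations of each per step. Every dataset has at most $2N$ examples.

Fix a rule for breaking ties. By induction on $k$, the list of kept tuples $(k,h,s,a,s')$ determines all value functions, targets and weights in $Z$. If these are recomputed when needed, UCRL-PVTR is a $B$-bit learner with $B=O(N\log(T|\mathcal S||\mathcal A|))$.

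### 4.3 Regret Bound

Let $\hat\Gamma=\mathbb E\sum_{k,h}[\mathbb MV_{k,h+1}](s_h^k,a_h^k)$ be the analogue of $\Gamma$ for the algorithm's own value functions.

**Theorem 4.1** (Upper bound)**.** UCRL-PVTR never keeps more than $N$ transitions.

(a) If $N\ge CdL\ell^3$, then
$$\mathrm{Regret}(K)=\tilde O\Big(\sqrt{dL\,\mathcal Q}+\hat\Gamma\sqrt{dL/N}+dL\Big).$$

(b) If $N\ge CdLH\ell^4$, then
$$\mathrm{Regret}(K)=\tilde O\Big(\sqrt{dL\,\mathcal Q}+\Gamma\sqrt{dL/N}+dL\Big).$$

*Proof.* The proof is outlined in Section 4.4 and given in Appendix A. ∎

**The Quantity $\Gamma$.** For large $N$, part (b) gives $\tilde O(\sqrt{dL\mathcal Q}+dL)$. This is the bound of Huang et al. in expectation, with the variance of $V^*$ alone in place of a maximum over its powers.

The simplest way to limit the buffer of an existing algorithm is to restart it when the buffer fills. That argument gives $\tilde O(\sqrt{dL\mathcal QT/N}+dLT/N)$. Its first term corresponds to the largest possible value $\Gamma=\sqrt{T\mathcal Q}$. Theorem 4.1 replaces this value by the true $\Gamma$ and removes the factor $T/N$ from the second term.

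Part (a) has no polynomial dependence on $H$. Suppose, for example, that each step leaves the state unchanged with probability at least $1-\lambda/H$, as in a discretized jump process of rate $\lambda$. Then $\mathbb MV\le2\lambda/H$ for every $V$, so $\hat\Gamma\le2\lambda K$. A buffer of $\tilde O(\lambda^2K+dL)$ transitions then gives regret $\tilde O(\sqrt{dLK}+dL)$.

**Optimality.** A *problem* consists of $\mathcal S$, $\mathcal A$, the rewards, the initial states and $\mathcal P$. Call it *$(\bar{\mathcal Q},\bar\Gamma)$-admissible* if

- $|\mathcal S||\mathcal A|\le T^{12}$, $\ \dim_{\mathcal F}\le d$ and $\log|\mathcal P|\le L$;
- $\mathcal Q\le\bar{\mathcal Q}$ and $\Gamma\le\bar\Gamma$ for every model in $\mathcal P$ and every learner.

Define
$$\mathfrak R_B(\bar{\mathcal Q},\bar\Gamma)=\sup_{\text{admissible problems}}\ \inf_{B\text{-bit learners}}\ \max_{\mathbb P\in\mathcal P}\ \mathrm{Regret}(K).$$

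**Theorem 4.2** (Lower bound)**.** Let $H\ge3$ and $C\ell^5\le L\le d$.

(a) If $dL\le\bar{\mathcal Q}\le K$, $\ \bar{\mathcal Q}\le\bar\Gamma\le\sqrt{T\bar{\mathcal Q}}$ and $B\ge dLH$, then
$$\mathfrak R_B(\bar{\mathcal Q},\bar\Gamma)\ge c\,\ell^{-2}\Big(\sqrt{dL\,\bar{\mathcal Q}}+\bar\Gamma\sqrt{dL/B}\Big).$$

(b) If $H\ge C\ell$ and $B\le c\,dLH/\ell^5$, then $\mathfrak R_B(1,1)\ge cK$.

*Proof.* The proof is in Appendix B. ∎

**Corollary 4.3** (Optimal trade-off)**.** Let $H\ge C\ell$, $\ C\ell^5\le L\le d$, $\ dL\le\bar{\mathcal Q}\le K$ and $\bar{\mathcal Q}\le\bar\Gamma\le\sqrt{T\bar{\mathcal Q}}$. Then

$$\mathfrak R_B(\bar{\mathcal Q},\bar\Gamma)=\begin{cases}\Theta(K),&B\le c\,dLH/\ell^5,\\[3pt]\tilde\Theta\Big(\sqrt{dL\,(\bar{\mathcal Q}+\bar\Gamma^2/B)}\Big),&B\ge C\,dLH\ell^5.\end{cases}$$

*Proof.* Theorem 4.2 gives the lower bounds, and regret never exceeds $K$. In the second case, $B$ bits hold $N=\Omega(B/\ell)$ transitions. Apply Theorem 4.1(b) and note that $dL\le\sqrt{dL\bar{\mathcal Q}}$. ∎

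So whenever the unconstrained regret $\sqrt{dL\bar{\mathcal Q}}$ is well below $K$, the memory needed to attain it is $\tilde\Theta(dLH+\bar\Gamma^2/\bar{\mathcal Q})$.

### 4.4 Proof Sketch

**Concentration on the Kept Data.** Admission depends on the next state, so the weights are not predictable and the concentration bound of Huang et al. does not apply. We treat the next state and the admission coin as one random step. The importance-weighted excess loss then satisfies a Bernstein condition with absolute constants (Lemma A.1).

**Balancing the Buffer.** At threshold $\tau$, about $\hat\Gamma/\tau$ transitions are kept and the total variance grows by about $\tau\hat\Gamma$. Doubling stops near $\tau=\hat\Gamma/N$, so the added variance is about $\hat\Gamma^2/N$ (Lemma A.3).

**From Optimistic to Optimal Values.** It remains to control the absolute deviations of $V_{k,h}-V_h^*$. Let $Y$ be the expected total bonus. Bounding them through their variance gives $\tilde O(\sqrt{TY})$, which would bring back the term $dLT/N$. An $x\log x$ potential gives $\tilde O(\sqrt H\,Y)$ instead (Lemma A.4). This is linear in $Y$, so it can be absorbed once $N\ge\tilde\Omega(dLH)$.

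**The Hard Instances.** An episode is a random walk whose drift is raised by $\epsilon$ if the first action equals a hidden key. Each model also adds its own sign pattern to the drift, with amplitude about $\epsilon/\sqrt d$. These patterns separate the models well enough to keep the Eluder dimension at $d$, although there are many keys. Extracting anything from them takes about $dL/\epsilon^2$ bits. The length of the walk and the scale of the reward set $\mathcal Q$ and $\Gamma$.

## 5 Conclusion

With unlimited storage, horizon-free regret is governed by the second moment of the optimal value function. With a bounded buffer the first absolute moment enters as well, and prioritizing by absolute TD error attains the best possible trade-off.

Our bounds are in expectation and leave logarithmic gaps. Optimality is in the minimax sense over classes with given $d$ and $L$. Particular classes, such as linear mixtures, admit far smaller summaries of the data.

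## A Proof of Theorem 4.1

Let $\mathbb E_t$ condition on everything up to the action of step $t=(k,h)$, before the next state and the admission coin are drawn. The operators $\mathbb P,\mathbb V,\mathbb M$ are evaluated at $(s_h^k,a_h^k)$. We regard $p_t$ and $w_t$ as functions of the next state. Let $\xi_t$ indicate that step $t$ is kept, and put $\bar u_t=\min\{1,u_t\}$.

The definitions in Algorithm 1 give

$$U_t\le|\delta_t|\le1,\qquad\frac{|\delta_t|}{p_t}\le\kappa_t,\qquad\frac{\delta_t^2}{p_t}\le\kappa_tU_t,\qquad\frac{\bar u_t}{p_t}\le\kappa_t.\tag{1}$$

In particular $w_t\le1/(u_t\bar u_t)\le T^2$. Also $b_t\le\beta$, because $D\le1$.

### A.1 High Probability Events and Optimism

Let $\mathcal E_k$ be the event $1+\|\hat f_k-f_*\|^2_{Z_k}\le\beta^2$. For $h\in[H+1]$, let $I_{k,h}$ indicate that $\mathcal E_k$ holds and that $(k,h)$ satisfies the two conditions for being open. It is non-increasing in $h$ and is known before step $h$.

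On $\mathcal E_k$ we have $|\hat f_k-f_*|\le b_k$ at every input, by the definition of $D$. Backward induction on $h$ then gives $V_h^*\le V_{k,h}\le1$. Moreover, whenever $I_t=1$,

$$V_{k,h}(s_h^k)\le r_h(s_h^k,a_h^k)+\mathbb PV_{k,h+1}+2b_t,\tag{2}$$

$$|\mathbb P\delta_t|\le\min\{1,b_t\},\qquad\mathbb PU_t\le\bar u_t,\qquad u_t\le\mathbb PU_t+2b_t+1/T.\tag{3}$$

**Lemma A.1.** With probability at least $1-T^{-2}$, all the events $\mathcal E_k$ hold.

*Proof.* Let $\eta_t^j$ be the label of $X_t^j$ minus $f_*(X_t^j)$, and let $M_t=|\delta_t|+\bar u_t$. If $I_t=1$, then (1) and (3) give

$$|\eta_t^j|\le M_t,\qquad M_t/p_t\le2\kappa_t,\qquad\mathbb P[M_t^2/p_t]\le2\kappa_t\mathbb PU_t+2\kappa_t\bar u_t\le4\kappa_tu_t.$$

Fix $f\in\mathcal F$ and $\alpha\in[T^2]$, and write $g_j=(f-f_*)(X_t^j)/\alpha$. If $I_t=1$ and $|g_0|,|g_1|\le b_t$, put

$$\zeta_t=\xi_tw_t\sum_{j=0}^1g_j(4\eta_t^j-g_j).$$

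Otherwise put $\zeta_t=0$. In the first case $|g_j|\le\bar u_t$ and $|4\eta_t^j-g_j|\le5M_t$. Since $p_tw_t=1/(\kappa_tu_t)$ does not depend on the next state,

$$\mathbb E_t\zeta_t=-\frac{g_0^2+g_1^2}{\kappa_tu_t},\qquad|\zeta_t|\le20,\qquad\mathbb E_t\zeta_t^2\le\frac{50(g_0^2+g_1^2)}{(\kappa_tu_t)^2}\,\mathbb P[M_t^2/p_t]\le-200\,\mathbb E_t\zeta_t.$$

The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb E_te^{\zeta_t/200}\le1$. Apply Ville's inequality and a union bound over $(f,\alpha)$. With probability at least $1-T^{-2}$, every partial sum of every such sequence is at most $\iota:=200(L+4\ell)=\beta^2/4$.

On this event we argue by induction. The event $\mathcal E_1$ holds because $Z_1$ is empty. Suppose $\mathcal E_1,\dots,\mathcal E_k$ hold. Put

$$g=\hat f_{k+1}-f_*,\qquad x=\|g\|^2_{Z_{k+1}}\le2T^3,\qquad\alpha=\lceil\sqrt{1+x}/\beta\rceil\in[T^2].$$

The datasets are nested, so $|g(X_t^j)|\le\alpha b_t$ at every open step of the first $k$ episodes. Optimality of least squares gives $\sum_{t,j}\xi_tw_tg(X_t^j)\eta_t^j\ge x/2$ over these episodes. Hence

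$$\iota\ge\sum_t\zeta_t\ge\frac{2x}{\alpha}-\frac{x}{\alpha^2}\ge\frac x\alpha.$$

If $\alpha\ge2$, then $\alpha^2\iota\le(\alpha-1)^2\beta^2<1+x\le1+\alpha\iota$, which is impossible. Thus $\alpha=1$, and $\mathcal E_{k+1}$ holds. ∎

### A.2 The Sum of Bonuses

**Lemma A.2.** Always $\omega_t\le1$ and $\sum_t\omega_t\le4d$.

*Proof.* Since $p_t\ge\min\{1,u_t/\kappa_t\}$ and $u_t\ge b_t$, we have $w_tb_t^2\le\max\{1,b_t\}\le\beta$. This proves the first claim.

Consider a kept step $t$ of episode $k$, and let $X_t^j$ attain $b_t$. Let $Z'$ be the dataset just before this example is appended. For $g=f-f'$ with $f,f'\in\mathcal F$, each example from a step $t'$ of this episode adds at most $\omega_{t'}(1+\|g\|^2_{Z_k})$ to $\|g\|^2$.

The earlier steps of the episode have total charge at most $1$ and contribute two examples each. Step $t$ has so far contributed at most one. Therefore $1+\|g\|^2_{Z'}\le4(1+\|g\|^2_{Z_k})$, and so

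$$\min\{1,w_tD^2(X_t^j;Z')\}\ge\omega_t/4.$$

Summing over kept steps and using Definition 3.2 proves the second claim. ∎

Define

$$R=\sum_tI_tb_t,\qquad S_1=\sum_tI_t\,\mathbb MV_{k,h+1},\qquad S_2=\sum_tI_t\,\mathbb VV_{k,h+1},\qquad G=\sum_k(1-I_{k,H+1}).$$

Also put $Y=\mathbb E[2R+G]$ and $\chi=\beta^2(8d+4\ell)=O(dL\ell^2)$.

**Lemma A.3.** If $N_0\ge1536\chi$, then
$$Y=O\Big(\sqrt{\chi\,\mathbb ES_2}+\sqrt{\chi/N_0}\;\mathbb ES_1+\chi\Big).$$

*Proof.* Call the open steps with a given threshold $\tau$ a *phase*. Apply Lemma C.1 to $I_t\omega_t$, and to $I_t\xi_t\mathbf 1\{\tau_t=\tau\}$ for each of the $J\le T^2$ thresholds. With probability at least $1-3T^{-2}$, all $\mathcal E_k$ hold and

$$\sum_tI_t\frac{b_t^2}{\kappa_tu_t}\le\chi,\qquad\sum_{t:\tau_t=\tau}I_t\xi_t\le2\sum_{t:\tau_t=\tau}I_t\,\mathbb Pp_t+4\ell\quad\text{for every }\tau.\tag{4}$$

The first bound uses Lemma A.2 and $\mathbb E_t\omega_t=b_t^2/(\beta^2\kappa_tu_t)$ at open steps. We work on this event and put $W=S_1+4R+1$.

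*The threshold.* If $I_t=1$, then (1) and (3) give $\mathbb P|\delta_t|\le\mathbb MV_{k,h+1}+b_t$ and $u_t\le\mathbb MV_{k,h+1}+3b_t+1/T$. Since $\kappa_t\ge\tau_t$,

$$\mathbb Pp_t\le(2\,\mathbb MV_{k,h+1}+4b_t+1/T)/\tau_t.$$

A completed phase keeps $N_0\ge8\ell$ transitions. By (4), its threshold satisfies $N_0/2\le4W/\tau$, that is, $\tau\le8W/N_0$.

Now $W\le6\beta T$ and $N_0>48\beta$, so a completed phase has $\tau<T$. The last phase has $\tau=2^{J-1}/T\ge T$. Hence the buffer never fills, and Lemma A.2 gives $G\le4d$. Moreover, every threshold in use is at most

$$\bar\tau=1/T+16W/N_0.$$

*The bonuses.* If $I_t=1$, then (3) and $\kappa_tU_t\le\delta_t^2+\tau_t|\delta_t|$ give

$$\kappa_tu_t\le\mathbb VV_{k,h+1}+\tau_t\,\mathbb MV_{k,h+1}+\kappa_t(4b_t+1/T).$$

Use $\kappa_t\le1+\bar\tau$, the first bound in (4) and Cauchy–Schwarz. Since $S_1\le T$,

$$R^2\le\chi\,(S_2+4R+1+\bar\tau W)\le\chi\,(S_2+8R+3+16W^2/N_0).$$

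We have $W^2\le3S_1^2+48R^2+3$. By the assumption on $N_0$, the resulting $R^2$ term on the right is at most $R^2/2$. Therefore

$$R=O\big(\sqrt{\chi S_2}+S_1\sqrt{\chi/N_0}+\chi\big).$$

Outside the event, $2R+G\le3\beta T$. Taking expectations and applying Jensen's inequality completes the proof. ∎

### A.3 From Optimistic to Optimal Values

The potential in the next proof is the one familiar from Doob's $L\log L$ inequality.

**Lemma A.4.** With $\Lambda=\log(1+T)$,

$$\mathrm{Regret}(K)\le Y,\qquad\mathbb ES_2\le2\mathcal Q+12\Lambda Y,\qquad\mathbb ES_1\le\Gamma+2\sqrt{\Lambda H}\,(Y+1).$$

*Proof.* Let $\varphi$ be a function on $\mathcal S$ that is fixed at the start of episode $k$ and takes values in $[0,\bar\varphi]$ on $\mathcal E_k$. Then

$$\mathbb E[I_{k,h}\mathbb P\varphi]\le\mathbb E[I_{k,h+1}\varphi(s^k_{h+1})]+\bar\varphi\,\mathbb E[I_{k,h}-I_{k,h+1}].\tag{5}$$

Let $\pi^k$ be the greedy policy of episode $k$, and let $\check V_{k,h}=V_{k,h}-V_h^*$. Both $\varphi_h=V_{k,h}-V_h^{\pi^k}$ and $\varphi_h=\check V_{k,h}$ lie in $[0,1]$ on $\mathcal E_k$. By (2), both satisfy

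$$\varphi_h(s_h^k)\le2b_t+\mathbb P\varphi_{h+1}\quad\text{when }I_t=1.\tag{6}$$

Iterate (5) and (6) for the first choice, and bound the regret of an episode with $I_{k,1}=0$ by $1$. This gives $\mathrm{Regret}(K)\le Y$. Iterating from step $h$ for the second choice gives

$$\sum_k\mathbb E[I_{k,h}\,\mathbb P\check V_{k,h+1}]\le Y\quad\text{for every }h.\tag{7}$$

Let $\phi(x)=(x+1/T)\log(1+Tx)-x$. On $[0,1]$ we have $\phi(0)=0$, $\ 0\le\phi\le\Lambda$, $\ 0\le\phi'\le\Lambda$ and $\phi''(x)=1/(x+1/T)$. For a step with $I_t=1$, write $\check V=\check V_{k,h+1}$ and

$$\psi_t=\mathbb P\left[\frac{(\check V-\mathbb P\check V)^2}{\check V+\mathbb P\check V+1/T}\right].$$

Taylor's theorem at $\mathbb P\check V$, followed by (6), gives

$$\mathbb P\phi(\check V)\ge\phi(\mathbb P\check V)+\psi_t/2\ge\phi(\check V_{k,h}(s_h^k))-2\Lambda b_t+\psi_t/2.$$

Multiply by $I_t$ and telescope, using (5) with $\bar\varphi=\Lambda$. We obtain $\mathbb E\sum_tI_t\psi_t\le2\Lambda Y$.

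Since $\mathbb V\check V\le3\psi_t$ and $\mathbb VV_{k,h+1}\le2\mathbb VV^*_{h+1}+2\mathbb V\check V$, the second claim follows.

For the third, Cauchy–Schwarz gives $\mathbb M\check V\le\sqrt{\psi_t\,(2\mathbb P\check V+1/T)}$. Applying it once more and using (7),

$$\mathbb E\sum_tI_t\,\mathbb M\check V_{k,h+1}\le\sqrt{2\Lambda Y\,(2HY+1)}\le2\sqrt{\Lambda H}\,(Y+1).$$

Finally, $\mathbb MV_{k,h+1}\le\mathbb MV^*_{h+1}+\mathbb M\check V_{k,h+1}$. ∎

### A.4 Regret Analysis

*Proof of Theorem 4.1.* At most $JN_0\le N$ transitions are kept, by construction. If $N\ge CdL\ell^3$, then Lemma A.3 applies. Insert the bound on $\mathbb ES_2$ from Lemma A.4 and absorb the term $\sqrt{\chi\Lambda Y}$. This gives

$$\mathrm{Regret}(K)\le Y=O\Big(\sqrt{\chi\mathcal Q}+\sqrt{\chi/N_0}\;\mathbb ES_1+\Lambda\chi\Big).$$

Part (a) follows from $\mathbb ES_1\le\hat\Gamma$.

For part (b), insert the bound on $\mathbb ES_1$ from Lemma A.4. The coefficient of $Y+1$ on the right is $O(\sqrt{\chi\Lambda H/N_0})$. It is at most $1/2$ when $N\ge CdLH\ell^4$, so that term can be absorbed as well. ∎

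## B Proof of Theorem 4.2

### B.1 The Hard Instances

The construction has the following parameters:

- a number of active episodes $K_0\in[K]$ and a walk length $n\in[H-2]$;
- a reward scale $\gamma\in(0,1]$ and a signal $\Delta\in(0,\sqrt n/2]$;
- an integer $q\ge2\log_2T+8$ and a ratio $\nu\ge4$.

Put $\epsilon=\Delta/\sqrt n$ and $\rho=\epsilon/\nu$. Let $\mathcal A=[16K]$. The set of *sites* is $\mathcal U=\mathcal A\times[8K^2]\times[n]$, and $M=|\mathcal U|$.

Models are indexed by $\theta\in\Theta=\mathcal A\times[M^{3q}]$. The first coordinate $a_\theta$ is the *key*. Each model has a sign pattern $z_\theta\in\{\pm1\}^{\mathcal U}$, chosen below, and a drift

$$\mu_\theta(a,x,i)=\rho\,z_\theta(a,x,i)+\epsilon\,\mathbf 1\{a=a_\theta\}.$$

The states are a start state, an absorbing sink, and tuples $(a,x,i,j)$ with $i\in[n+1]$ and integer $|j|\le n$. The first $K_0$ episodes begin at the start state and the others at the sink. The transitions are as follows.

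1. At the start state, action $a$ leads to $(a,x,1,0)$, where the *track* $x\in[8K^2]$ is uniform.
2. For $i\le n$, every action leads from $(a,x,i,j)$ to $(a,x,i+1,j+y)$, where $y\in\{\pm1\}$ has mean $\mu_\theta(a,x,i)$. At unreachable boundary states, clip $j+y$ to $[-n,n]$.
3. States with $i=n+1$ lead to the sink.

The only reward is paid at step $n+2$. At $(a,x,n+1,j)$ it equals $\gamma\,\sigma(j)$, where

$$\sigma(j)=\mathrm{clip}_{[0,1]}\Big(\frac12+\frac{j-\epsilon n/2}{8\sqrt n}\Big).$$

We have $|\mathcal S||\mathcal A|\le4128\,T^4\le T^{12}$ and $\log|\Theta|=O(q\ell)$.

Call a pair $\{\theta,\theta'\}$ *close on* $W\subseteq\mathcal U$ if $z_\theta$ and $z_{\theta'}$ differ at fewer than $|W|/4$ sites of $W$. Put $m_0=\lceil32\log|\Theta|\rceil$ and $m_1=\lceil32\log M\rceil$.

**Lemma B.1.** The patterns can be chosen so that both of the following hold.

(i) For every key $a$ and every $S\subseteq\mathcal U$ with $1\le|S|\le2q$, the average of $\prod_{u\in S}z_\theta(u)$ over $\{\theta:a_\theta=a\}$ is at most $M^{-q}$ in absolute value.

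(ii) For every $W$ with $|W|\ge m_0$, at most $m_1^2$ pairs are close on $W$.

*Proof.* Choose all signs independently and uniformly. By Hoeffding's inequality, (i) fails with probability at most $2M^{3q}e^{-M^q/2}<1/4$.

A graph with more than $m_1^2$ edges contains a forest with $m_1$ edges. Along the edges of a fixed forest on $\Theta$, the coordinate-wise products $z_\theta z_{\theta'}$ are independent and uniform. Each edge is close on a given set of size $m$ with probability at most $e^{-m/8}$. Hence (ii) fails with probability at most

$$\sum_{m\ge m_0}M^m|\Theta|^{2m_1}e^{-m_1m/8}\le\sum_{m\ge m_0}M^me^{-m_1m/16}\le\sum_{m\ge1}M^{-m}<1/4.\qquad∎$$

### B.2 Generalized Eluder Dimension

**Lemma B.2.** For this class, $\dim_{\mathcal F}=O(q\ell^2+\nu^2\ell^2+\ell^5)$.

*Proof.* Suppose the state in an input $X$ lies at a site $u$. Then $(f_\theta-f_{\theta'})(X)=\alpha(X)g(u)$, where $g=\mu_\theta-\mu_{\theta'}$ and $|\alpha(X)|\le1/2$ does not depend on the pair. At all other inputs the difference is zero.

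Absorb $\alpha^2$ into the weights. Since $\min\{1,x\}\le2x/(1+x)$, it suffices to bound

$$\sum_{t\le2T}\max_g\frac{w_tg(u_t)^2}{1+\sum_{s\le t}w_sg(u_s)^2}\tag{8}$$

for arbitrary sites $u_t$ and weights $w_t\le T^2$. Always $|g|\le2\epsilon\le1$. Where the two patterns differ, $|g|\ge2\rho$, because $\epsilon\ge4\rho$.

Let $W_t$ be the total weight placed on $u_t$ up to and including time $t$. Times with $W_t<1/T$ contribute at most $2$ to (8). The other times fall into $O(\ell)$ dyadic levels $\tau\le W_t<2\tau$.

Fix a level. List the sites $v_1,v_2,\dots$ in the order in which their weight first reaches $\tau$. At each site, the times of this level carry total weight less than $2\tau$. We bound three contributions.

*The first $m_0$ sites.* Each term is at most $w_t/\tau$, so these sites contribute at most $2m_0$.

*Exceptional pairs.* Call a pair exceptional if it is close on $\{v_1,\dots,v_m\}$ for some $m\in\{m_0,2m_0,4m_0,\dots\}$. By Lemma B.1(ii) there are $O(\ell^3)$ such pairs. For a single pair, the ratios in (8) sum over all times to at most $\log(1+2T^3)$. The total is $O(\ell^4)$.

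*Other pairs at a site $v_i$ with $i>m_0$.* Their patterns differ on at least $i/8$ of the sites $v_1,\dots,v_i$, each of which already has weight at least $\tau$. The denominator is therefore at least $\tau i\rho^2/2$, and the ratio is at most $8\nu^2w_t/(\tau i)$. The total is at most $16\nu^2\sum_{i\le M}1/i=O(\nu^2\ell)$.

Sum over the levels and use $m_0=O(q\ell)$. ∎

### B.3 The Key Is Not Found

**Lemma B.3.** Let $s=\min\{B+n+1,\ K_0n\}$, and suppose $8\rho^2s\le q$. If $\theta$ is uniform on $\Theta$, then with probability at least $1/2$ a $B$-bit learner never plays $a_\theta$ at the start state.

*Proof.* The tracks $x_1,\dots,x_{K_0}$ are distinct except with probability at most $1/16$. Condition on distinct tracks and on the learner's seed. The blocks $\{(a,x_k,i):a\in\mathcal A\}$, indexed by $(k,i)$, are then disjoint.

Given $y\in\{\pm1\}^{\mathcal U}$, simulate the learner by using $y(u)$ as the increment at site $u$. Let $F_a(y)$ indicate that it ever plays $a$ at the start state. This function is computed by a program as in Lemma C.3, with at most $2^s$ states per layer. Indeed, the program can store the learner's $B$ bits and the increments of the current episode, with one extra accepting state. Alternatively it can store all increments read so far.

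Until the key is played, the true increments are independent with means $\rho z_\theta(u)$. The probability of playing the key is therefore $\mathbb E\,F_{a_\theta}(y)$, where $y$ has independent coordinates with mean $\rho z_\theta$.

For each key $a$, average over the models with that key. By Lemma B.1(i) and Lemma C.3, the result exceeds $\mathbb E_{\mathrm{unif}}F_a$ by at most

$$M^{-q/2}+\sqrt2\,T\,2^{-q/2}\le1/8.$$

Finally, $\sum_aF_a(y)\le K$ for every $y$. So the average of $\mathbb E_{\mathrm{unif}}F_a$ over keys is at most $1/16$. The three contributions sum to less than $1/2$. ∎

### B.4 Regret Analysis

**Lemma B.4.** In every model, each first action other than the key is suboptimal by at least $\frac3{64}\gamma\min\{1,\Delta\}$. For every learner,

$$\mathcal Q\le\gamma^2K_0/4,\qquad\Gamma\le\gamma K_0\sqrt{n+1}/2.$$

If $\Delta\ge16+12\sqrt\ell$, then also $\mathcal Q,\Gamma\le1$.

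*Proof.* Let $v(\mu)$ be the mean of $\sigma$ at the end of an $n$-step walk with constant drift $\mu$. All drifts are at least $3\epsilon/4$ after the key, and at most $\epsilon/4$ after any other action. Since $\sigma$ is non-decreasing, the gap is at least $\gamma\,(v(3\epsilon/4)-v(\epsilon/4))$.

Let $j'$ be the position after $n-1$ steps. Then $v'(\mu)=\frac n2\,\mathbb E[\sigma(j'+1)-\sigma(j'-1)]$. Suppose $|\mu-\epsilon/2|\le\frac14\min\{\epsilon,n^{-1/2}\}$. Then $|\mathbb Ej'-\epsilon n/2|\le\sqrt n/4+1/2$.

By Chebyshev's inequality, $|j'-\mathbb Ej'|\le2\sqrt n$ with probability at least $3/4$. In that case $|j'-\epsilon n/2|\le4\sqrt n-1$, so $\sigma$ is not clipped at $j'\pm1$. Thus $v'(\mu)\ge3\sqrt n/32$. Integrating over this range of $\mu$ gives the gap.

Actions after the first have no effect. Hence, given the first action, $V_h^*(s_h)$ for $2\le h\le n+2$ is the Doob martingale of the return. Its expected total conditional variance equals the variance of the return, which is at most $\gamma^2/4$. Only $n+1$ steps are random, so Cauchy–Schwarz gives the bound on $\Gamma$.

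Now let $\Delta\ge16+12\sqrt\ell$. For every track, the mean final position is at distance at least $4\sqrt n+3\sqrt{n\ell}$ from $\epsilon n/2$. It lies above $\epsilon n/2$ for the key and below it otherwise. By Hoeffding's inequality, the return equals $\gamma\mathbf 1\{a=a_\theta\}$ except with probability at most $T^{-4}$. The same argument then gives $\mathcal Q\le KT^{-4}$ and $\Gamma\le K\sqrt H\,T^{-2}$. ∎

*Proof of Theorem 4.2.* Choose $q=\lfloor c_1L/\ell^2\rfloor$ and $\nu^2=c_1d/\ell^2$ for a small constant $c_1$. Since $C\ell^5\le L\le d$ with $C$ large, these values are allowed, $\log|\Theta|\le L$, and Lemma B.2 gives $\dim_{\mathcal F}\le d$.

Put $\mathfrak m=q\nu^2/8$, so that $\mathfrak m=\Omega(dL/\ell^4)$ and $\mathfrak m\le dL$. The hypothesis of Lemma B.3 becomes

$$\Delta^2\min\{B+n+1,\ K_0n\}\le\mathfrak m\,n.\tag{9}$$

When (9) holds, Lemmas B.3 and B.4 show that every $B$-bit learner has regret at least $\frac3{128}\gamma K_0\min\{1,\Delta\}$ in some model. We make three choices of parameters.

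*The variance term.* Take $n=1$, $\gamma=1$, $K_0=\lfloor\bar{\mathcal Q}\rfloor$ and $\Delta=\frac12\sqrt{\mathfrak m/\bar{\mathcal Q}}\le\frac12$. Then (9) holds, and $\mathcal Q,\Gamma\le\bar{\mathcal Q}\le\bar\Gamma$. The regret is $\Omega(\sqrt{\mathfrak m\bar{\mathcal Q}})$.

*The first-moment term.* Take $n=H-2$, $K_0=K$, $\gamma=\bar\Gamma/(K\sqrt H)$ and $\Delta=\frac12\sqrt{\mathfrak mn/B}\le\frac12$. Here $\gamma^2\le\bar{\mathcal Q}/K\le1$, so $\mathcal Q\le\bar{\mathcal Q}$ and $\Gamma\le\bar\Gamma$. Condition (9) holds because $B+n+1\le2B$. Since $n\ge H/3$, the regret is $\Omega(\bar\Gamma\sqrt{\mathfrak m/B})$.

The larger of these two bounds proves part (a).

*The threshold.* Take $n=H-2$, $K_0=K$, $\gamma=1$ and $\Delta=16+12\sqrt\ell$. The assumption $H\ge C\ell$ gives $\Delta\le\sqrt n/2$. Condition (9) follows from $B\le c\,dLH/\ell^5$ and $dL\ge C^2\ell^{10}$. Lemma B.4 gives $\mathcal Q,\Gamma\le1$, and the regret is at least $3K/128$. This proves part (b). ∎

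## C Auxiliary Lemmas

**Lemma C.1.** Let $y_t\in[0,1]$ be a finite adapted sequence with conditional means $\mathbb E_ty_t$. Each of the following holds with probability at least $1-\delta$:

$$\sum_ty_t\le2\sum_t\mathbb E_ty_t+\log\frac1\delta,\qquad\sum_t\mathbb E_ty_t\le2\sum_ty_t+2\log\frac1\delta.$$

*Proof.* By convexity, $\mathbb E_te^{y_t}\le e^{2\mathbb E_ty_t}$ and $\mathbb E_te^{-y_t}\le e^{-\mathbb E_ty_t/2}$. Apply Markov's inequality to the resulting supermartingales. ∎

**Lemma C.2** (Hypercontractivity; see O'Donnell, 2014, Chapter 9)**.** Let $F:\{\pm1\}^M\to\mathbb R$ have Fourier coefficients $\hat F(S)$, and let $1\le p\le2$. Under the uniform measure,

$$\sum_S(p-1)^{|S|}\hat F(S)^2\le\|F\|_p^2.$$

The next lemma follows the decomposition of Forbes and Kelley (2018, Proposition 6.1), with Lemma C.2 in place of Parseval's identity.

**Lemma C.3.** Fix at most $T$ disjoint blocks among $M$ variables. Consider a deterministic program with one layer per block and at most $2^s$ states per layer. At layer $t$, the current state selects one variable of block $t$, and its value determines the next state. Let $F\in\{0,1\}$ be a function of the final state.

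Let $z\in\{\pm1\}^M$ be random, with $|\mathbb E\prod_{u\in S}z(u)|\le M^{-q}$ whenever $1\le|S|\le2q$. Given $z$, let $y\in\{\pm1\}^M$ have independent coordinates with mean $\rho z$, where $0<\rho\le1/2$. If $8\rho^2s\le q$, then

$$|\mathbb EF(y)-\mathbb E_{\mathrm{unif}}F|\le M^{-q/2}+\sqrt2\,T\,2^{-q/2}.$$

*Proof.* Identify functions with their multilinear extensions, so that $\mathbb E[F(y)\mid z]=F(\rho z)$. Let $A_{t,v}$ indicate that the program is in state $v$ after layer $t$. Let $F_{t,v}$ be its output when started from there. These two functions depend on disjoint blocks, and $F=\sum_vA_{t,v}F_{t,v}$ for every $t$.

Each monomial of $F$ contains at most one variable from each block. Group the monomials of degree at least $q$ by the block containing their $q$-th variable. This gives

$$F=F^{<q}+\sum_{t,v}\Phi_{t,v}F_{t,v}.$$

Here $F^{<q}$ is the part of degree less than $q$, and $\Phi_{t,v}$ consists of the degree-$q$ terms of $A_{t,v}$ that involve block $t$.

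There are at most $M^q$ non-constant monomials in $F^{<q}$. By Cauchy–Schwarz and Parseval's identity,

$$|\mathbb EF^{<q}(\rho z)-\mathbb E_{\mathrm{unif}}F|\le M^{-q}M^{q/2}.$$

For the other terms, $|F_{t,v}(\rho z)|\le1$ and $\Phi_{t,v}(\rho z)=\rho^q\Phi_{t,v}(z)$. Since $\Phi_{t,v}$ has at most $M^q$ monomials,

$$\mathbb E\,\Phi_{t,v}(z)^2\le\|\Phi_{t,v}\|_2^2+M^{-q}\Big(\sum_S|\hat\Phi_{t,v}(S)|\Big)^2\le2\|\Phi_{t,v}\|_2^2.$$

Put $p=1+4\rho^2$ and $\pi_v=\mathbb E_{\mathrm{unif}}A_{t,v}$. Lemma C.2 gives $(2\rho)^q\|\Phi_{t,v}\|_2\le\pi_v^{1/p}$. Since $\sum_v\pi_v=1$, Hölder's inequality gives

$$\sum_v\pi_v^{1/p}\le2^{s(1-1/p)}\le2^{4\rho^2s}\le2^{q/2}.$$

Each layer therefore contributes at most $\sqrt2\cdot2^{-q}\cdot2^{q/2}$. Summing over the layers completes the proof. ∎
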